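# On the Direction of Probabilistic Neurosymbolic Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial-time estimators for the gradient of a weighted model count have been compared by their cosine similarity with the exact gradient at random initial weights. We ask how much cosine similarity such an estimator can guarantee. Although approximating the partial derivatives is NP-hard, we give a linear-time estimator with a constant guarantee on every satisfiable $k$-CNF that has linearly many disjoint clauses. With $n$ variables, $\alpha n$ disjoint clauses and initialization scale $\sigma$, the guarantee is of order $\sigma^{k/2}\alpha^{1/4}$. We prove that this order is optimal for every $k\ge3$, unless RP = NP. On formulas with a unique model we determine the exact optimum, and it is attained by an estimator that never reads the formula. Lastly, we classify the constraint languages that admit a constant guarantee when the weights are not random.

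## 1 Introduction

Probabilistic neurosymbolic models are trained by differentiating a weighted model count (WMC). Maene, Derkinderen and De Raedt (2024) showed that approximating a partial derivative of the WMC is NP-hard. Their estimator WeightME has guarantees, but it needs a SAT oracle. They also measured the cosine similarity between estimated and exact gradients at random weights around $1/2$. Some polynomial methods did well: the product t-norm scored between 0.54 and 0.64 on competition benchmarks. Yet the same methods often failed to optimize the formulas.

The hardness of a partial derivative does not settle what is possible here, since a vector can have a good direction while many of its entries are wrong. We therefore study *the best cosine similarity that can be guaranteed in polynomial time*.

In Section 3, we show that a random initialization reveals part of the gradient. One vector, computed from the weights alone, is correlated with the gradient of every formula.

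In Section 4, we add a term that reads a set of disjoint clauses. The resulting estimator runs in linear time and guarantees a cosine similarity of order $\sigma^{k/2}\alpha^{1/4}$. This includes classes of formulas on which finding a single model is NP-hard. In Section 5, we prove a matching hardness result, and we show that reading the formula does not improve the guarantee when the model is unique.

Finally, Section 6 removes the randomness. Under a standard assumption from approximate counting, a constant guarantee then survives only for monotone constraint languages and for languages where the WMC factorizes.

## 2 Weighted Model Counting and Cosine Similarity

Let $\phi$ be a satisfiable formula over $x_1,\dots,x_n$. We write an interpretation as $M\in\{-1,1\}^n$, with $1$ for true, and replace the weight $w(x_i)$ by the *bias* $a_i=2w(x_i)-1\in(-1,1)$. The WMC and its logarithmic gradient are
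$$Z(a)=2^{-n}\sum_{M\models\phi}\ \prod_i(1+a_iM_i),\qquad g=\nabla\log Z .$$
The vector $g$ has the same direction as $\nabla_w\mathrm{WMC}(\phi;w)$. We write $|v|$ for the Euclidean norm, $\hat v=v/|v|$ with $\hat0=0$, and $\cos(v,g)=\langle\hat v,\hat g\rangle$.

**Definition 2.1.** A *$k$-CNF* is a conjunction of clauses, each with at most $k$ literals on distinct variables. It is *$\alpha$-spread* if it has at least $\alpha n$ clauses on pairwise disjoint sets of variables.

For instance, if every variable occurs in between $1$ and $d$ clauses, greedy selection shows that the formula is $1/(k^2d)$-spread.

We model the initialization as $a=\sigma\xi$, where the $\xi_i$ are independent with density $\rho$. Unless stated otherwise, $0<\sigma\le1/2$. The density is even, continuously differentiable, positive on $(-1,1)$ and zero elsewhere. We put
$$m=\mathbb E\,\xi_i^2,\qquad s_i=\rho'(\xi_i)/\rho(\xi_i),\qquad J=\mathbb E\,s_i^2,$$
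and assume $J<\infty$. The bell curves $\rho(t)\propto(1-t^2)^j$ with $j\ge2$ are examples.

An estimator receives $\phi$ and $a$, may use randomness, and returns a vector $v$. The parameters $k,\alpha,\sigma,\rho$ are fixed. For statements about running time, we assume that $a$ can be sampled and $s$ evaluated efficiently to any precision. Real numbers are read to polynomially many bits.

**Definition 2.2.** An estimator *guarantees* $\beta$ on a class of satisfiable formulas if $\mathbb E\cos(v,g)\ge\beta-o(1)$ as $n\to\infty$, uniformly over the class.

The usual polynomial methods have no positive guarantee.

**Example 1.** Take the clause $\neg x_1$ together with $\neg x_i\lor x_{i+1}$ and $\neg x_i\lor x_{i+1}\lor x_{i+2}$ for all $i$ modulo $n$. The only model is all false, so $g_i=-1+O(\sigma)$. For $i\ne1$, the logarithm of the product t-norm has partial derivative $1/7+O(\sigma)$. Its cosine similarity is therefore $-1+O(\sigma)+o(1)$. The Gödel t-norm has one nonzero partial derivative and scores $O(n^{-1/2})$. Polynomially many sampled interpretations miss the model with high probability.

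We will use the following facts about the Hessian $H$ of $\log Z$.

**Lemma 2.3.** *We have $\operatorname{tr}H=-|g|^2$. On the cube $D=[-3/4,3/4]^n$, we also have $|g_i|\le4$ and $H\succeq-16I$, and every principal submatrix of $H$ of order at most $k$ is $\preceq16kI$.*

*Proof.* Draw a model $M$ with probability proportional to its weight and let $X_i=M_i/(1+a_iM_i)$. This is WeightME in our coordinates, and $g=\mathbb E_MX$. For $i\ne j$ we have $\partial_i\partial_jZ/Z=\mathbb E_M[X_iX_j]$, while $\partial_i^2Z=0$. Hence
$$H=\operatorname{Cov}(X)-\operatorname{diag}(\mathbb E_MX_i^2).$$
The diagonal entries are $-g_i^2$. The bounds follow because $|X_i|\le4$ on $D$. ∎

## 3 From the Initialization to the Gradient

The score vector $s$ does not depend on the formula. For a bell-shaped density, it points every weight back towards $1/2$. Nonetheless, it is correlated with $g$.

**Theorem 3.1.** *Let $\phi$ be any satisfiable formula and let $R=\sqrt{|g|^2+16}$. Then*
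$$\mathbb E\langle s,g\rangle=\sigma\,\mathbb E|g|^2\qquad\text{and}\qquad\mathbb E\frac{\langle s,g\rangle}{R}\ge\sigma\,\mathbb E\frac{|g|^4}{R^3}.$$

*Proof.* Integration by parts, as in Stein (1981), gives $\mathbb E\langle s,f(a)\rangle=-\sigma\,\mathbb E\operatorname{div}f(a)$ for every smooth vector field $f$. By Lemma 2.3, $\operatorname{div}g=-|g|^2$ and
$$\operatorname{div}\frac gR=\frac{\operatorname{tr}H}{R}-\frac{g^\top Hg}{R^3}\le-\frac{|g|^2}{R}+\frac{16|g|^2}{R^3}=-\frac{|g|^4}{R^3}.\qquad∎$$

When $|g|$ is large, $R$ is close to $|g|$. Since $|s|$ is close to $\sqrt{nJ}$, the expected cosine similarity of $s$ is then at least about $\sigma\,\mathbb E|g|/\sqrt{nJ}$. So large gradients are easy to guess. This bound is weak when the entries of $g$ are small. Under a parity constraint on $k$ variables, for example, they are only of order $\sigma^{k-1}$.

## 4 Reading the Clauses

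To handle small gradients, we use the fact that the WMC vanishes when a clause is falsified. That point is far from the initial weights, but $Z$ is multilinear, so we can extrapolate to it.

Consider a clause $C$ on the variables $x_1,\dots,x_\ell$, where $c_i\in\{-1,1\}$ is the sign of the $i$-th literal. Define $u_C\in\mathbb R^\ell$ by
$$(u_C)_i=p_i-\lambda\xi_i,\qquad p_i=\sigma^{k-1}c_i\prod_{j=i+1}^{\ell}\Big(1-\frac{c_j\xi_j}{\sigma m}\Big),\qquad\lambda=2\sqrt k\,(3/m)^k .$$
As $|p_i|\le(2/m)^{k-1}\le\lambda$, we have $|u_C|\le L:=2\sqrt k\,\lambda$. This bound does not depend on $\sigma$.

**Definition 4.1.** The *clause-and-score estimator* (CaSE) greedily selects a maximal family of variable-disjoint clauses, say $\nu$ of them. Let $u\in\mathbb R^n$ equal $u_C$ on each selected clause $C$ and zero elsewhere. CaSE returns
$$v=\frac{u}{2L\sqrt\nu}+\frac{s}{\sqrt{nJ}} .$$

CaSE is deterministic and uses a linear number of operations. Its key property is that the rest of the formula cannot cancel the contribution of a clause. We write $g_C$ for the restriction of $g$ to the variables of $C$.

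**Theorem 4.2.** *Let $C$ be a clause of a satisfiable $k$-CNF. Fix the biases outside $C$ arbitrarily in $(-1,1)$, and draw those in $C$ from the initialization. Then $\mathbb E\langle u_C,g_C\rangle\ge\sigma^{k-1}$.*

*Proof.* Since $\rho$ is even, we may assume that all literals of $C$ are positive. Regard $Z$ as a function of $a_1,\dots,a_\ell$ and put $Q=Z/Z(0)$. This is a convex combination of the products $\prod_{i\le\ell}(1+a_iM_i)$ with $M\models C$. Hence $Q(0)=1$ and $Q(-1,\dots,-1)=0$, and $0<Q\le(3/2)^k$ at the sampled biases. We use the decomposition
$$g_i=\partial_iQ-(Q-1)g_i$$
and abbreviate $G=\mathbb E|g_C|^2$.

*The main term.* An affine function $f$ satisfies
$$\mathbb Ef(a_j)=f(0),\qquad\mathbb E\big[f(a_j)\big(1-\xi_j/(\sigma m)\big)\big]=f(-1).$$
Let $z_i$ have its first $i$ coordinates equal to $0$ and the others equal to $-1$. By independence and multilinearity, $\mathbb E[p_i\,\partial_iQ]=\sigma^{k-1}(Q(z_i)-Q(z_{i-1}))$. The sum telescopes, so $\mathbb E\langle p,\nabla Q\rangle=\sigma^{k-1}$.

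*The error term.* Distinct multilinear monomials in $a$ are orthogonal, and one of degree $j$ has second moment $(\sigma^2m)^j$. Comparing coefficients gives
$$\mathbb E(Q-1)^2\le\sigma^2\,\mathbb E|\nabla Q|^2\le\sigma^2(3/2)^{2k}G .$$
By Cauchy–Schwarz,
$$\big|\mathbb E[(Q-1)\langle p,g_C\rangle]\big|\le\sqrt k\,(2/m)^{k-1}(3/2)^k\sigma G=\lambda\sigma mG/4 .$$

*The correction.* Fix all biases except $a_i$ and write $Q=q_0+q_1a_i$, where $|q_1|\le q_0$. Then $g_i^2\le4q_1^2/q_0^2$. Pairing $\xi_i$ with $-\xi_i$ gives
$$\mathbb E[-\xi_ig_i]=\mathbb E\frac{\sigma\xi_i^2q_1^2}{q_0^2-q_1^2a_i^2}\ge\sigma m\frac{q_1^2}{q_0^2}\ge\frac{\sigma m}{4}\,\mathbb Eg_i^2 .$$
Thus $\mathbb E\langle-\lambda\xi_C,g_C\rangle\ge\lambda\sigma mG/4$, which pays for the error term. ∎

The two parts of CaSE are complementary. The clauses contribute a cosine similarity of order $\sigma^{k-1}\sqrt\nu/|g|$, and the score contributes one of order $\sigma|g|/\sqrt n$. The product of these quantities does not involve the unknown $|g|$.

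**Theorem 4.3.** *There is a constant $c>0$, depending only on $k$ and $\rho$, such that CaSE guarantees $c\,\sigma^{k/2}\alpha^{1/4}$ on the satisfiable $\alpha$-spread $k$-CNFs.*

*Proof.* See Appendix A. ∎

## 5 The Limits of Polynomial Time

CaSE ignores most of the formula, and it does not even perform unit propagation. Still, no polynomial-time method improves on its order.

**Theorem 5.1.** *Let $k\ge3$ and $0<\alpha\le1/(2k)$. Unless RP = NP, no polynomial-time estimator guarantees more than $17\sqrt k\,\sigma^{k/2}\alpha^{1/4}$ on the satisfiable $\alpha$-spread $k$-CNFs.*

The hard formulas contain a few variables that occur very often. For even $k$, the exponent of $\sigma$ remains optimal without such variables.

**Theorem 5.2.** *For every $k\ge3$ there is a $d$ with the following property. Unless RP = NP, no polynomial-time estimator guarantees more than $4\sigma^{\lfloor k/2\rfloor}$ on the satisfiable $k$-CNFs in which every variable occurs in between $1$ and $d$ clauses.*

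When the model is unique, we can find the exact constant.

**Theorem 5.3.** *Let $0<\sigma<1$ and*
$$\beta^*=\left(\frac{\mathbb E\big[a_1^2/(1-a_1^2)^2\big]}{\mathbb E\big[(1+a_1^2)/(1-a_1^2)^2\big]}\right)^{1/2}.$$
*The estimator $v_i=-a_i/(1-a_i^2)$ guarantees $\beta^*$ on the formulas with a unique model. Unless RP = NP, no polynomial-time estimator guarantees more, even on 3-CNFs with a unique model.*

*Proofs.* See Appendix B. ∎

These results bear on how gradient estimators are evaluated.

1. A constant cosine similarity at initialization does not show that an estimator can optimize. The estimator of Theorem 5.3 moves all weights towards $1/2$, whatever the formula is.
2. Such a score can be large. As the law of $|a_1|$ concentrates near $1$, the constant $\beta^*$ tends to $1/\sqrt2\approx0.71$. For small $\sigma$, it is about $\sigma\sqrt m$.
3. An estimator that ignores the formula is thus a more informative baseline than a cosine similarity of zero.

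## 6 Fixed Weights

During training, the weights need not follow a known distribution. We now let them be arbitrary rationals in $[1/4,3/4]$, and ask for a bound that holds whenever $g\ne0$. Disjoint clauses still suffice when the formula is monotone. Up to negating all variables, this covers mutual exclusion constraints.

**Theorem 6.1.** *Let $\phi$ be a nonempty $k$-CNF with only positive literals. Let $V$ be the set of variables of a maximal family of disjoint clauses. Then $\cos(\mathbf 1_V,g)\ge\frac{3}{4k}4^{-k}$.*

*Proof.* Put $w_i=w(x_i)$ and $r_i=P(x_i\mid\phi)-w_i$, so that $g_i=r_i/(2w_i(1-w_i))$. By the inequality of Harris (1960), conditioning on $\phi$ does not decrease the mean of an increasing function. Hence $r_i\ge0$ and $2r_i\le g_i\le\frac83r_i$.

For a clause $C$, the number of true variables in $C$ minus the indicator of $C$ is increasing. It follows that $\sum_{i\in C}r_i\ge1-P(C)\ge4^{-k}$. Summing over the family gives $\langle\mathbf 1_V,r\rangle\ge4^{-k}|V|/k$.

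By maximality, setting $V$ to true satisfies $\phi$, so $Z\ge4^{-|V|}$. The relative entropy of $P(\cdot\mid\phi)$ with respect to $P$ is $\log(1/Z)$. As $P$ is a product distribution, this is at least the sum of the relative entropies of the marginals. Pinsker's inequality now gives $2|r|^2\le|V|\log4$, so $|r|^2\le|V|$. Combining the bounds proves the theorem. ∎

This is essentially the only nontrivial case. Let $\Gamma$ be a finite set of Boolean relations that includes both unit clauses. A *$\Gamma$-formula* is a conjunction of relations from $\Gamma$ applied to variables, with repetitions allowed. We write #BIS for the problem of counting independent sets in bipartite graphs. It is conjectured to have no fully polynomial randomized approximation scheme (FPRAS).

**Theorem 6.2.** *The following holds for satisfiable $\Gamma$-formulas with weights in $[1/4,3/4]$ and $g\ne0$.*

1. *If every relation in $\Gamma$ is a conjunction of unit clauses, equalities and disequalities, then $g$ is computable in polynomial time.*
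2. *If every relation is a conjunction of unit and positive clauses, or every relation is a conjunction of unit and negative clauses, then a polynomial-time estimator always achieves $\cos(v,g)\ge c_\Gamma>0$.*
3. *Otherwise, for every $\delta>0$, no polynomial-time estimator achieves $\mathbb E\cos(v,g)\ge n^{-1/2+\delta}$ on all large instances, unless #BIS has an FPRAS.*

*Proof.* See Appendix C. ∎

## 7 Related work

The question, the metric and the random vector in Lemma 2.3 come from Maene et al. (2024). Their guarantees require either a SAT oracle or a dominant implicant. Badreddine et al. (2026) approximate the WMC with tensor trains and bound its additive error by the compression error. Karalias et al. (2026) analyze gradient descent on the expected number of violated clauses, and characterize when this objective equals the probability of violating the formula. We know of no earlier polynomial-time guarantee on the direction of the WMC gradient for the classes considered here.

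Singhal et al. (2023) guess gradients of neural networks from their structure and evaluate the guesses by cosine similarity. Bhattacharjee et al. (2026) show, in a different model, that finding a unit natural gradient to within distance $1/32$ is NP-hard. We instead determine which accuracy remains tractable.

With a unique model and all weights $1/2$, the gradient is the model itself. Estimating it is then the problem of approximating an NP witness, which is known to be hard (Kumar and Sivakumar, 1999; Feige et al., 2000; Sheldon and Young, 2013). Our use of list decoding follows Kumar and Sivakumar in spirit. Theorem 5.3 measures exactly what random weights add.

Several tools are classical. Transferring concentration from a log-partition function to its derivative by convexity is standard in the theory of spin glasses. A maximal disjoint family is the textbook approximation for hitting set. The third case of Theorem 6.2 rests on the counting classification of Bulatov et al. (2013).

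## 8 Limitations

The bounds of Theorems 4.3 and 5.1 match in $\sigma$ and $\alpha$, but their constants differ by a factor exponential in $k$. They are asymptotic worst-case bounds, and we have not measured how much of any published benchmark score is due to the initialization. Our densities are smooth with bounded support, so a clipped Gaussian is not literally covered. We leave open the optimal order for $k=2$, and for odd $k$ with bounded occurrences.

## 9 Conclusion

We determined the order of the best cosine similarity that polynomial-time methods can guarantee for WMC gradients at initialization. It is a positive constant even where finding a model is NP-hard, and a linear-time estimator attains it. The guarantee exploits the randomness of the weights. For arbitrary weights, and assuming #BIS has no FPRAS, it persists only for monotone and factorizing constraint languages. Cosine similarity at initialization should therefore be reported next to a baseline that does not see the formula.

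## A Proof of Theorem 4.3

Every clause meets the at most $k\nu$ selected variables, so $\nu\ge\alpha n/k$. All $o(1)$ terms below are uniform in $\phi$.

**Step 1: the clause term is large with high probability.** Let $\varepsilon=\sigma^{k-1}/(32(k+1)L^2)$ and
$$\Delta=\log Z(a)-\log Z(a-\varepsilon u).$$
Since $\varepsilon L\le1/4$, all points used in this step lie in the cube $D$. Condition on the biases outside the selected clauses.

Move from $a$ to $a-\varepsilon u$ one clause at a time. By Taylor's theorem and Lemma 2.3, the move for clause $C$ decreases $\log Z$ by at least $\varepsilon\langle u_C,g_C\rangle-8k\varepsilon^2L^2$, with $g_C$ evaluated just before that move. The other coordinates, whether already moved or not, are independent of the biases in $C$. So Theorem 4.2 applies to each move, and
$$\mathbb E\Delta\ge\nu\big(\varepsilon\sigma^{k-1}-8k\varepsilon^2L^2\big).$$
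On the other hand, $H\succeq-16I$ gives $\Delta\le\varepsilon\langle u,g(a)\rangle+8\varepsilon^2L^2\nu$. Together, these bounds yield
$$\langle u,g\rangle\ge\tfrac34\nu\sigma^{k-1}+(\Delta-\mathbb E\Delta)/\varepsilon .$$
Changing the biases of one clause changes each of the two terms of $\Delta$ by at most $4\cdot\frac32k=6k$. By the bounded differences inequality (McDiarmid, 1989), the event
$$\mathcal E=\big\{\langle u,g\rangle\ge\nu\sigma^{k-1}/2\big\}$$
fails with probability at most
$$\eta=\exp\left(-\frac{2(\varepsilon\nu\sigma^{k-1}/4)^2}{(12k)^2\nu}\right)=o(1).$$

**Step 2: combining the two terms.** Put $T=\sigma^{k-1}\sqrt\nu/(4L)$. The vector $u/(2L\sqrt\nu)$ has norm at most $1/2$. On $\mathcal E$ its inner product with $g$ is at least $T$, so $|g|\ge2T\to\infty$. For large $n$ we thus have $|g|^4/R^3\ge R/2$ on $\mathcal E$. Theorem 3.1 and the AM–GM inequality give
$$\mathbb E\frac{\langle v,g\rangle}{R}\ge\mathbb E\left[\mathbf 1_{\mathcal E}\Big(\frac TR+\frac{\sigma R}{2\sqrt{nJ}}\Big)\right]-\frac\eta2\ge(1-\eta)\frac{\sigma^{k/2}(\nu/n)^{1/4}}{\sqrt{2L}\,J^{1/4}}-\frac\eta2 .$$

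**Step 3: normalization.** Let $\kappa=(\mathbb E|v|^2)^{1/2}$, which lies in $[1/2,3/2]$. We have
$$|v|^2=\frac{|u|^2}{4L^2\nu}+\frac{\langle u,s\rangle}{L\sqrt{\nu nJ}}+\frac{|s|^2}{nJ}.$$
The first two terms are sums of independent contributions of the clauses, with variances at most $1/\nu$ and $k/n$. The third tends to $1$ in $L^1$. Hence $\mathbb E\big||v|-\kappa\big|=o(1)$. Moreover,
$$\Big|\kappa\cos(v,g)-\frac{\langle v,g\rangle}{R}\Big|\le\big||v|-\kappa\big|+|v|\Big(1-\frac{|g|}{R}\Big).$$
The last term has mean $o(1)$ by Cauchy–Schwarz, because $|g|\to\infty$ in probability. The theorem follows with $c=\frac23(2L)^{-1/2}(kJ)^{-1/4}$. ∎

## B Proofs for Section 5

All three proofs let a small hard formula choose between several easy ones.

Fix $b$, and call the $S=2^b$ elements $t\in\mathbb F_2^b$ *states*. A *template* is a polynomial-time constructible sequence of CNFs $\chi_N$, where $N$ ranges over the large multiples of a fixed integer. The formula $\chi_N$ has $N$ ordinary variables and one *switch* $z_t$ per state. We require the following for every $t$.

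- Setting $z_t$ to true and the other switches to false leaves a satisfiable formula.
- Its gradient $g_t\in\mathbb R^N$ is computable in polynomial time.
- For some constant $c_0>0$, we have $|g_t|\ge c_0\sqrt N$ with probability $1-o(1)$.

A *controller* is a 3-CNF $\theta$ on at most $\sqrt N$ variables, including the switches but no ordinary variable. It has a unique model, in which exactly one switch is true. Each of its variables occurs in at most $d_0$ clauses, where $d_0$ is a sufficiently large absolute constant.

**Lemma B.1.** *Let $\sigma<1$. Unless RP = NP, no polynomial-time estimator guarantees more than*
$$\gamma=\limsup_N\ \mathbb E\Big|\frac1S\sum_t\hat g_t\Big|$$
*on the formulas $\chi_N\land\theta$ with $\theta$ a controller.*

*Proof.* We use two published results.

- If a randomized polynomial-time algorithm finds the model of every uniquely satisfiable CNF with probability at least $1/2$, then RP = NP (Valiant and Vazirani, 1986).
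- Suppose a randomized procedure predicts $(-1)^{r\cdot y}$ for uniform $r\in\mathbb F_2^q$ with probability at least $1/2+\epsilon$. Then, with $\mathrm{poly}(q,1/\epsilon)$ time and calls, one can compute a list that contains $y$ with probability at least $1/2$ (Goldreich and Levin, 1989).

Suppose an estimator guarantees $\gamma+\delta$ with $\delta>0$. Let $\psi$ be a CNF with unique model $y\in\mathbb F_2^q$. For a matrix $A\in\mathbb F_2^{b\times q}$, build a circuit of fan-in and fan-out at most two that checks $\psi(y)$ and computes the bits $z_t=[Ay=t]$. Encode each gate by clauses and require the check to succeed. This gives a controller $\theta_A$ for every $A$, if $N$ is a sufficiently large polynomial in the size of $\psi$.

The WMC of $\chi_N\land\theta_A$ factorizes. Its gradient equals $g_{Ay}$ on the ordinary variables and has norm $O(N^{1/4})$ on the others. Padding each $g_t$ with zeros, we get $\mathbb E|\hat g-\hat g_{Ay}|=o(1)$.

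Let $v$ be the output of the estimator on this formula, and put $F(A,t)=\mathbb E\langle\hat v,\hat g_t\rangle$. Then
$$F(A,Ay)\ge\gamma+\delta-o(1),\qquad\frac1S\sum_tF(A,t)\le\gamma+o(1).$$
Write $\tilde F(A,h)=\frac1S\sum_t(-1)^{h\cdot t}F(A,t)$. For large $N$, Fourier inversion gives
$$\sum_{h\ne0}\tilde F(A,h)(-1)^{h\cdot Ay}\ge\delta/2 .$$
Averaging over uniform $A$, some $h\ne0$ satisfies
$$\mathbb E_A\big[\tilde F(A,h)(-1)^{(A^\top h)\cdot y}\big]\ge\delta/(2S).$$

This yields a predictor. Given $r$, draw $A$ uniformly subject to $A^\top h=r$, draw the biases, and run the estimator. Output a random sign with mean $\frac1S\sum_t(-1)^{h\cdot t}\langle\hat v,\hat g_t\rangle\in[-1,1]$. For uniform $r$ the matrix $A$ is uniform, so the output equals $(-1)^{r\cdot y}$ with probability at least $1/2+\delta/(4S)$. Finite precision changes this by $o(1)$. We try every $h$, apply Goldreich–Levin, and test the candidates on $\psi$. ∎

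### Theorem 5.1

Let $K$ be the power of two with $K_0\le K<2K_0$, where $K_0=\sigma^{2-k}\alpha^{-1/2}\ge1$. The states are the $2K$ pairs $(j,\pm)$ with $1\le j\le K$. The template has two parts.

The first part consists of $\lceil3\alpha N/2\rceil$ parity constraints on disjoint sets of $k$ variables, each written as a $k$-CNF. For large $N$, these make $\chi_N\land\theta$ $\alpha$-spread. A parity constraint contributes a factor $1+\prod a_i$ to the WMC, so its gradient entries are at most $2\sigma^{k-1}$ in absolute value. This part of the gradient is the same in all states and has norm at most $2\sigma^{k-1}\sqrt{2k\alpha N}$.

For the second part, split the remaining ordinary variables into $K$ groups of sizes $N_j\ge N/(5K)$. For every $x$ in group $j$, add the clauses $\neg z_{j,+}\lor x$ and $\neg z_{j,-}\lor\neg x$. In state $(j,\pm)$, the gradient on group $j$ is the vector $f_\pm$ with entries $\pm1/(1\pm a_i)$. It vanishes on the other groups. In particular, $|g_{j,\pm}|\ge\frac23\sqrt{N_j}$.

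We now bound the average of the unit gradients. Its parity part has norm at most
$$\frac{2\sigma^{k-1}\sqrt{2k\alpha N}}{\frac23\sqrt{N/(5K)}}\le10\,\sigma^{k-1}\sqrt{k\alpha K}.$$
On group $j$, the entries of $f_++f_-$ are $-2a_i/(1-a_i^2)$, so $|f_++f_-|\le\frac83\sigma\sqrt{N_j}$. The norms $|g_{j,+}|$ and $|g_{j,-}|$ differ by at most $|f_++f_-|$. Therefore
$$\Big|\frac{f_+}{|g_{j,+}|}+\frac{f_-}{|g_{j,-}|}\Big|\le\frac{2|f_++f_-|}{|g_{j,+}|}\le8\sigma .$$
The average thus has norm at most $4\sigma/K$ on each of the $K$ disjoint groups. In total,
$$\gamma\le\frac{4\sigma}{\sqrt K}+10\,\sigma^{k-1}\sqrt{k\alpha K}\le(4+10\sqrt{2k})\,\sigma^{k/2}\alpha^{1/4}\le17\sqrt k\,\sigma^{k/2}\alpha^{1/4}.$$
Lemma B.1 completes the proof. ∎

### Theorem 5.2

Let $r=\lfloor k/2\rfloor$ and use two states $\pm$. Split the ordinary variables into blocks of size $r$. Require consecutive blocks to have the same parity, and let the switch $z_+$ determine the parity of the first block. These constraints have at most $\max(2r,r+1)\le k$ variables. Every variable then occurs in at least one clause and in at most $d(k)$ clauses.

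In state $\pm$, a block $B$ contributes the factor $1\pm\pi_B$, where $\pi_B=\prod_{i\in B}a_i$. For $i\in B$ we get
$$(g_\pm)_i=\pm\frac{\prod_{j\in B\setminus\{i\}}a_j}{1\pm\pi_B},\qquad(g_++g_-)_i=-\frac{2\pi_B}{1-\pi_B}(g_+)_i .$$
The law of large numbers gives $|g_\pm|\ge c_0\sqrt N$ with high probability. Also $|g_++g_-|\le4\sigma^r|g_+|$, and hence
$$\tfrac12|\hat g_++\hat g_-|\le|g_++g_-|/|g_+|\le4\sigma^r .$$
Lemma B.1 completes the proof. ∎

### Theorem 5.3

If $M$ is the unique model, then $g_i=v_i+M_i/(1-a_i^2)$. The product of the two summands is odd in $a_i$, so it has mean zero. By the law of large numbers, uniformly in $M$,
$$\frac{\langle v,g\rangle}n,\ \frac{|v|^2}n\to\mathbb E\frac{a_1^2}{(1-a_1^2)^2},\qquad\frac{|g|^2}n\to\mathbb E\frac{1+a_1^2}{(1-a_1^2)^2}$$
in probability. Hence $\cos(v,g)\to\beta^*$ in probability and in mean.

For the converse, use the template of Theorem 5.2 with $k=3$, so that $r=1$. Every $\chi_N\land\theta$ is then a 3-CNF with a unique model. On the ordinary variables, $(g_++g_-)/2=v$. The same limits give $\gamma=\beta^*$, and Lemma B.1 applies. ∎

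## C Proof of Theorem 6.2

**Case 1.** Each connected component of the formula has at most two models, and the WMC is the product over the components.

**Case 2.** By symmetry, consider positive clauses. Unit propagation fixes a set $F$ of variables and leaves a positive CNF of bounded width. Choose $V$ for this CNF as in Theorem 6.1. Return the forced signs on $F$, ones on $V$, and zeros elsewhere. On $F$, the entries of $g$ have the forced signs and magnitudes in $[2/3,2]$. With the bounds from the proof of Theorem 6.1, we get $\langle v,g\rangle=\Omega(|F|+|V|)$ and $|v|^2,|g|^2=O(|F|+|V|)$.

**Case 3.** Suppose such an estimator exists, without loss of generality with $\delta<1/2$. We write truth values in relations as $0$ and $1$. Two shared variables, fixed by unit clauses, serve as constants.

*Copying a variable.* Some $U\in\Gamma$ is not a conjunction of unit and positive clauses. It is then not upward closed in its nonconstant coordinates. So there are $t,t'\in U$ and a coordinate $i$ with $t_i=0$ and $t'_i=1$, such that flipping $t_i$ takes $t$ out of $U$.

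Substitute $x$ in coordinate $i$. In the other coordinates, substitute $y$ where $(t_j,t'_j)=(0,1)$, substitute $z$ where $(t_j,t'_j)=(1,0)$, and substitute the common constant elsewhere. The resulting relation $W(x,y,z)$ contains $001$ and $110$, but not $101$.

- If $111\in W$, then $W(x,y,1)$ is an implication or an equality.
- If $111\notin W$, then $W(x,x,z)$ is $\neg x\lor\neg z$ or a disequality.

The dual argument yields an implication, an equality, $x\lor z$, or a disequality. Two opposite implications form an equality, and the two binary clauses together form a disequality. So we can attach a fresh copy or negated copy of any variable, with no auxiliary variables other than the two constants.

A copy with a weight in $[1/4,3/4]$ multiplies the odds of the original variable by any chosen rational in $[1/3,3]$. Several copies therefore simulate any positive rational literal weights, at a cost polynomial in their bit length.

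*Estimating a marginal.* Let $\phi$ be satisfiable and $p=P(x\mid\phi)$. To compare $p$ with a rational $\tau\in(0,1)$, first multiply the odds of $x$ by $(1-\tau)/\tau$. Say the formula now has $n_0$ variables. The $\pm1$ mean of $x$ over its weighted models is
$$\mu=\frac{p-\tau}{p(1-\tau)+(1-p)\tau},\qquad\text{so }|\mu|\ge|p-\tau| .$$
Next attach $N\ge n_0$ copies of $x$ with weight $1/2$, which leaves $\mu$ unchanged. The gradient is $\mu\sqrt N\,e+g_0$. Here $e$ is a known unit vector supported on the new copies, and $g_0$ is supported on the other variables with $|g_0|\le2\sqrt{n_0}$.

If $|p-\tau|\ge\epsilon$, the assumed bound gives
$$\frac{\mu\sqrt N}{|g|}\,\mathbb E\langle\hat v,e\rangle\ge(2N)^{-1/2+\delta}-\frac{2\sqrt{n_0}}{\epsilon\sqrt N}\ge N^{-1/2}$$
for a suitable $N$ polynomial in $n_0$ and $1/\epsilon$. Since $|\mu|\sqrt N\le|g|$, the mean $\mathbb E\langle\hat v,e\rangle$ has the sign of $p-\tau$ and magnitude at least $N^{-1/2}$. Polynomially many runs find this sign with high probability. Trying a grid of thresholds estimates $p$ to within $O(\epsilon)$.

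*Counting.* Estimate the marginal of one variable, fix the variable to its apparently likelier value with a unit clause, and repeat. Each chosen value has conditional probability at least $1/3$, so the additive estimates are also relative estimates. Dividing the weight of the final assignment by their product gives an FPRAS for weighted $\Gamma$-formulas. If the final assignment is not a model, we return zero, which also handles unsatisfiable inputs.

Bulatov et al. (2013, Theorem 18) show that if $\Gamma$ is not of the product form in Case 1, then some finite set of nonnegative, polynomial-time computable unary weights makes this counting problem #BIS-hard under approximation-preserving reductions. Zero weights are unit clauses, and positive weights can be approximated by rationals. Hence #BIS has an FPRAS. ∎
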